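# Which kernels allow MMD model selection tests to reuse their simulation seeds?

Claude

*Autonomous unpublished manuscript*

## Abstract

The maximum mean discrepancy (MMD) tests of Brück, Fermanian and Min allow the estimated parameter to depend on the seeds used to simulate the model. In return, they impose smoothness or empirical process conditions on the generating function. We determine when a good choice of generating function makes these conditions unnecessary.

Consider a kernel on $\mathbb R^d$, $d\ge3$, whose spectral density is proportional to $e^{-\psi(|\xi|)}$, with $\psi$ nondecreasing, and has a finite second moment. Consider parametric models with a Lipschitz, differentiable mean embedding and a uniformly bounded moment. Assume interior pseudo-true values and non-degenerate variances. All such models can be simulated so that the tests are asymptotically standard normal under the null, for all root-$n$ consistent estimators, if and only if
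$$\int_T^{e^T}\frac{\sqrt{\psi(t)}}{t^2}\,dt\longrightarrow0\qquad(T\to\infty).$$
In that case, one explicit construction works for every model. The Gaussian kernel fails the condition. For this kernel, we give a one-parameter model for which, whatever the generating function, the comparison test with reused seeds rejects some true null hypothesis with probability tending to one.

## 1. Introduction

Let $X_1,\dots,X_n$ be an i.i.d. sample from a law $P$, the data generating process (DGP), and let $\mathcal M=\{P_\alpha,\alpha\in\Theta\}$ be a model. A kernel $k$ with reproducing kernel Hilbert space $\mathcal H$ embeds a law $Q$ as $\mu_Q=\int k(x,\cdot)\,dQ(x)$. The MMD is the distance $\|\mu_P-\mu_Q\|$ (Gretton et al., 2012). A minimizer $\alpha_\star$ of $\mathrm{MMD}(P_\alpha,P)$ is called a pseudo-true value. Given a second model $\{Q_\beta\}$, the null hypotheses of model specification and model comparison are
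$$\mathrm{MMD}(P_{\alpha_\star},P)=0\qquad\text{and}\qquad \mathrm{MMD}(P_{\alpha_\star},P)=\mathrm{MMD}(Q_{\beta_\star},P).$$

Building on Schennach and Wilhelm (2017), Brück, Fermanian and Min (2023), hereafter BFM, obtained asymptotically standard normal tests of both hypotheses. Their tests access a model through a *generating function*: a measurable map $F$ such that $F(U;\alpha)\sim P_\alpha$ for a random *seed* $U$. The data are compared with $F(U_1;\alpha_n),\dots,F(U_n;\alpha_n)$, where the seeds are i.i.d. and $\alpha_n$ is any root-$n$ consistent estimator. In particular, $\alpha_n$ may be computed from the same seeds, as it is in their Appendix C. To handle this dependence, BFM assume either that the kernel composed with $F$ is twice differentiable in $\alpha$, or that several $U$-processes built from $F$ converge weakly.

Holding seeds fixed during estimation goes back at least to McFadden (1989) and Pakes and Pollard (1989). For the MMD, Dziugaite et al. (2015) and Ni and Huo (2024) bound the resulting error by the complexity of the class $\{F(\cdot;\alpha)\}$. Briol et al. (2019) derive limit laws for smooth $F$. These works take the generating function as given. Other work constructs couplings of all laws at once, with almost sure continuity (Blackwell and Dubins, 1983) or with control of pairwise transport costs (Li and Anantharam, 2019). Those properties do not control an empirical process at a seed-dependent parameter.

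A model has many generating functions, and the hypotheses above involve none of them. This raises the question of how far BFM's theorems can be extended. Does every model with a smooth mean embedding have *some* generating function for which the tests are valid?

The answer depends on the kernel. For the kernels described in the abstract, the decisive condition is
$$\lim_{T\to\infty}\int_T^{e^T}\frac{\sqrt{\psi(t)}}{t^2}\,dt=0.\tag{W}$$
Under the regularity conditions of Section 3.1, we prove three results.

First, (W) is sufficient in every dimension. One multiscale construction, which does not depend on the kernel, makes both tests valid. For models with bounded support, (W) is not needed.

Second, (W) is necessary when $d\ge3$. If it fails, a single one-parameter model defeats every generating function. For the Gaussian kernel, the comparison statistic even diverges under the null.

Third, again for $d\ge3$, root-$n$ accuracy of the simulation *uniformly in the parameter* is achievable for all such models exactly when $\int_1^\infty\sqrt{\psi(t)}\,t^{-2}dt<\infty$. This condition is strictly stronger than (W). So the tests can be valid even when no generating function satisfies a functional central limit theorem for the simulated embedding.

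Section 2 presents the statistics and the construction. Section 3 gives the positive result and Section 4 the lower bounds. Section 5 concludes. All proofs are in the appendices.

## 2. MMD-based tests with reused seeds

### 2.1 An illustrative example

Take $P_\alpha=\mathcal N(\alpha,1)$, $P=\mathcal N(0,2)$ and a Gaussian kernel, so that $\alpha_\star=0$. Let $U=(U',U'')$ be uniform on $(0,1)^2$, and set
$$F(U;\alpha)=\alpha+\Phi^{-1}\big((U'+U''/\alpha)\bmod1\big)\quad(\alpha\neq0),\qquad F(U;0)=\Phi^{-1}(U').$$
This is a generating function of the model. By Kronecker's theorem, the vectors $(F(U_i;\alpha))_{i\le n}$, $0<\alpha\le1/n$, are almost surely dense in $\mathbb R^n$. A parameter within $1/n$ of $\alpha_\star$ can therefore reproduce the data to any accuracy, although the model is misspecified.

Here the defect disappears on switching to $\alpha+\Phi^{-1}(U')$. Section 4 exhibits a model for which no switch removes it.

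### 2.2 The test statistics

Throughout, $n$ is even, $\phi(x)=k(x,\cdot)$ and $\mu_\alpha=\mu_{P_\alpha}$. Put $x_i=\phi(X_i)$, $y_i=\phi(F(U_i;\alpha))$ and
$$h_{ij}=\langle x_i-y_i,x_j-y_j\rangle,$$
$$q_{ij}=\langle x_{2i-1},x_{2j-1}\rangle-\langle x_{2i},y_{2j}\rangle-\langle x_{2j},y_{2i}\rangle+\langle y_{2i-1},y_{2j-1}\rangle .$$
The indices run up to $n$ for $h$ and up to $n/2$ for $q$. Let $h_{i\cdot}$ and $q_{i\cdot}$ be the averages over $j\ne i$, and let $\hat D$ and $\hat D_q$ be their averages over $i$. With
$$\tilde\sigma^2=\frac4n\sum_{i\le n}(h_{i\cdot}-\hat D)^2,\qquad\tilde\sigma_q^2=\frac{16}n\sum_{i\le n/2}(q_{i\cdot}-\hat D)^2,$$
BFM's specification statistic is
$$\mathcal T_n=\sqrt n\,\frac{\hat D+\epsilon_n\hat D_q}{\tilde\sigma+\epsilon_n\tilde\sigma_q},$$
evaluated at $\alpha=\alpha_n$. Their comparison statistic has the same form, with $h$ and $q$ replaced by the differences $h^{(1)}-h^{(2)}$ and $q^{(1)}-q^{(2)}$ between the two models. A nonzero number divided by zero is read as $\pm\infty$.

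We write $\sigma^2$ and $\sigma_q^2$ for the asymptotic variances of $\sqrt n\hat D$ and $\sqrt n\hat D_q$ when the pseudo-true values are known. They do not depend on the generating functions. The normalized simulation error is
$$\mathbb Z_n(\alpha)=n^{-1/2}\sum_{i\le n}\big\{\phi(F(U_i;\alpha))-\mu_\alpha\big\}.$$

### 2.3 A multiscale generating function

Like Blackwell and Dubins (1983), we sample through finer and finer partitions of unity. Here the partitions are smooth, and each step involves only two consecutive scales.

Fix a $C^\infty$ function $b\ge0$, supported in $(-1,1)^d$, with $\sum_{z\in\mathbb Z^d}b(x-z)=1$. For any function $f$, write $f_{j,z}(x)=f(2^j(x-z))$ and $Qf=\int f\,dQ$. List $\mathbb Z^d$ as $z_1,z_2,\dots$ in order of nondecreasing sup norm. List $\{-2,\dots,2\}^d$ as $v_1,\dots,v_{5^d}$, and set
$$f^u(x)=b(x)\sum_{u'\le u}b(2x-v_{u'}),\qquad\text{so that }f^{5^d}=b.$$

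> **Algorithm 1: simulation of a law $Q$.**
>
> *Seed:* independent uniform variables $U^0,U^1,\dots$ on $(0,1)$.
>
> 1. Set $Z_0=z_u$ for the least $u$ with $\sum_{u'\le u}Qb_{0,z_{u'}}\ge U^0$.
> 2. Given $Z_j=z$, set $Z_{j+1}=z+2^{-j-1}v_u$ for the least $u$ with $Qf^u_{j,z}/Qb_{j,z}\ge U^{j+1}$.
> 3. Return $\lim_jZ_j$.

By induction, $\mathbb P(Z_j=z,Z_{j+1}=z')=Q(b_{j,z}b_{j+1,z'})$ and $\mathbb P(Z_j=z)=Qb_{j,z}$ for $z\in2^{-j}\mathbb Z^d$. Since $|Z_{j+1}-Z_j|_\infty\le2^{-j}$, the limit exists, and its law is $Q$. We denote the output for $Q=P_\alpha$ by $F^\circ(U;\alpha)$.

## 3. Asymptotic behavior with the multiscale generating function

### 3.1 Regularity conditions on the kernel, the models and the estimators

**Assumption 1.** We have $k(x,y)=\int e^{i\xi\cdot(x-y)}s(\xi)\,d\xi$. Here $s(\xi)=s_0e^{-\psi(|\xi|)}$ is a probability density on $\mathbb R^d$ with a finite second moment, and $\psi:[0,\infty)\to[0,\infty)$ is nondecreasing.

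Then $\|\phi(x)\|=1$, and $\phi$ is Lipschitz and continuously differentiable. For a finite signed measure $\nu$ with Fourier transform $\hat\nu$,
$$\|\mu_\nu\|^2=\int|\hat\nu(\xi)|^2s(\xi)\,d\xi.\tag{1}$$
Matérn kernels of smoothness greater than one satisfy Assumption 1 and (W). For $\psi(t)=t^\gamma$, (W) holds exactly when $\gamma<2$. For $\psi(t)\sim t^2/\log^\gamma t$, it holds exactly when $\gamma>2$. Gaussian kernels have $\psi(t)\propto t^2$.

**Assumption 2.** Each model is *regular*, in the following sense. The set $\Theta\subset\mathbb R^p$ is compact with non-empty interior. The map $\alpha\mapsto\mu_\alpha$ is Lipschitz on $\Theta$ and differentiable in its interior. Finally, $\sup_\alpha\int|x|^\kappa dP_\alpha<\infty$ for some $\kappa>0$.

**Assumption 3.**

1. The data and the seed sequences of the models are mutually independent.
2. Each estimator is within $O_{\mathbb P}(n^{-1/2})$ of a fixed interior pseudo-true value.
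3. The weights satisfy $\epsilon_n\to0$ and $\sqrt n\,\epsilon_n\to\infty$ in probability.
4. Under the null, either $\sigma>0$, or all the pseudo-true laws equal $P$ and $\sigma_q>0$.

The last item lists the two regimes treated by BFM. The estimators may depend on the data and on the seeds in any measurable way.

### 3.2 Model specification and model comparison

**Theorem 3.1.** *Let $d\ge1$, let Assumptions 1–3 hold, and simulate each model with $F^\circ$. Suppose that (W) holds, or that all laws in the models are supported in one bounded set.*

1. *Under their respective null hypotheses, both statistics converge in law to $\mathcal N(0,1)$.*
2. *Otherwise, the specification statistic tends to $+\infty$ in probability. The comparison statistic tends to $\pm\infty$, with the sign of $\mathrm{MMD}(P_{\alpha_\star},P)-\mathrm{MMD}(Q_{\beta_\star},P)$.*

The proof is in Appendix A. The reason for (W) is as follows. Detail at spatial scale $1/t$ is damped by $e^{-\psi(t)/2}$ in the MMD. A regular model can therefore visit about $e^{C\psi(t)}$ different configurations at that scale. Selecting among them with the seeds in hand changes $\mathbb Z_n$ by about $\sqrt{\psi(t)}/t$. In a root-$n$ neighborhood, only values of $t$ between a power of $\log n$ and a power of $n$ contribute.

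**Remark 1.** Suppose the seeds are independent of the data and the estimators taken together. Then the conclusions hold without (W) or bounded support, for every generating function (Section A.3). The obstruction below is caused by reusing seeds.

## 4. Asymptotic behavior with arbitrary generating functions

### 4.1 Model comparison

**Proposition 4.1.** *Let $d\ge3$, let Assumption 1 hold and fix an integer $r\ge2$. Appendix B constructs a regular model $\mathcal M^\dagger=\{P_\alpha,\alpha\in[-1,1]\}$ and DGPs $P^\vartheta$, $\vartheta\in[0,\tau]^K$, with these properties.*

1. *The map $\alpha\mapsto\mu_\alpha$ is $C^r$ and bi-Lipschitz.*
2. *Each $P_\alpha$ has full support, mean $(\alpha,0,\dots,0)$ and moments of every order.*
3. *For some $c>0$ and all $\alpha,\vartheta$,*
$$\mathrm{MMD}^2(P_\alpha,P^\vartheta)\ge\mathrm{MMD}^2(P_0,P^\vartheta)+c\alpha^2 .$$

Thus $\alpha_\star=0$ is the unique pseudo-true value under every $P^\vartheta$. We compare $\mathcal M_1=\mathcal M^\dagger$ with the known law $\mathcal M_2=\{P_0\}$, viewed as a model with a constant parametrization. The null hypothesis of equal fit is then true for every $\vartheta$.

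Appendix B also defines deterministic finite grids $A_n$, contained in $[0,1/n]$ for large $n$. Let $\alpha_n^\dagger$ be the smallest minimizer over $A_n$ of the simulated criterion $\hat D^{(1)}(\alpha)$. It is root-$n$ consistent by construction. The model, the DGPs and the grids are all fixed before the generating function is chosen.

**Theorem 4.2.** *In this setting, let items 1 and 3 of Assumption 3 hold. Let $F$ be any generating function of $\mathcal M^\dagger$, on any seed space.*

1. *If (W) fails, there is a $\vartheta$ for which Assumption 3 holds with $\alpha_n=\alpha_n^\dagger$, and yet*
$$\limsup_n\mathbb P(\mathcal T_n\le z)>\Phi(z)\qquad\text{for every }z\in\mathbb R.$$
2. *If $k$ is Gaussian, then for Lebesgue-almost every $\vartheta$ we have $\sigma>0$ and $\mathcal T_n\to-\infty$ in probability. This holds for every estimator that is invariant under permutations of the pairs $(X_i,U_i)$ and satisfies*
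$$\hat D^{(1)}(\alpha_n)\le\min_{\alpha\in A_n}\hat D^{(1)}(\alpha)+O_{\mathbb P}(n^{-1/2}).$$

The second statement covers $\alpha_n^\dagger$. It also covers the usual simulated minimum MMD estimator over all of $[-1,1]$, with ties or approximate minimizers chosen symmetrically. The test then declares the model significantly better than its own best member.

Theorems 3.1 and 4.2 give the announced characterization.

**Corollary 4.3.** *Let $d\ge3$ and let Assumption 1 hold. The following are equivalent.*

1. *Condition (W) holds.*
2. *A generating function can be assigned to each regular model so that the comparison statistic converges to $\mathcal N(0,1)$ under the null whenever Assumption 3 holds.*

### 4.2 Uniform accuracy of the simulation

Let $\mathcal E_n(\mathcal M,F)=\mathbb E^*\sup_{\alpha\in\Theta}\|\mathbb Z_n(\alpha)\|$, where $\mathbb E^*$ is outer expectation.

**Theorem 4.4.** *Let Assumption 1 hold, with $d\ge3$ in the statements about $\mathcal M^\dagger$.*

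1. *If $\int_1^\infty\sqrt{\psi(t)}\,t^{-2}dt<\infty$, then $\sup_n\mathcal E_n(\mathcal M,F^\circ)<\infty$ for every regular model.*
2. *If this integral diverges, then $\inf_F\mathcal E_n(\mathcal M^\dagger,F)\to\infty$. This remains true when $\alpha$ is restricted to any fixed neighborhood of $0$.*
3. *For a Gaussian kernel, $\mathcal E_n(\mathcal M,F^\circ)=O(\log n)$ for every regular model, and $\inf_F\mathcal E_n(\mathcal M^\dagger,F)\asymp\log n$.*

**Remark 2.** The two criteria differ. Put $t_1=2$ and $t_{i+1}=e^{t_i}$. Let $\psi=0$ on $[0,2)$ and $\psi=(t_i/i)^2$ on $[t_i,t_{i+1})$. Assumption 1 holds, and the integral over $[t_i,t_{i+1}]$ is asymptotic to $1/i$. So (W) holds while the full integral diverges. For this kernel, no generating function of $\mathcal M^\dagger$ keeps $\mathcal E_n$ bounded on a neighborhood of $\alpha_\star$. Nevertheless, $F^\circ$ makes both tests valid.

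## 5. Conclusion and outlook

For the kernels of Assumption 1 and $d\ge3$, condition (W) decides whether BFM's assumptions on the generating function can be replaced by regularity of the model alone. For the Gaussian kernel they cannot, and the worst-case loss in uniform simulation accuracy is exactly of order $\log n$.

These results describe what is possible, and they have practical limits. Algorithm 1 needs integrals under $P_\alpha$ and infinitely many steps, so it is not a recipe for black-box simulators. The model $\mathcal M^\dagger$ is built to oscillate at fine scales, and we do not claim that common models behave like it. Necessity is proved only for $d\ge3$. The plane, and kernels without a second spectral moment such as the Laplace kernel, are not settled here.

## Appendix A. Proofs of the upper bounds

Constants $c,C>0$ may depend on the kernel and the model, and may change from line to line. The *spectrum* of a function is the support of its Fourier transform. We write $\mathbb G_nf=n^{-1/2}\sum_i\{f(U_i)-\mathbb Ef(U)\}$.

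We use the following consequence of Bernstein's inequality in Hilbert space (Pinelis, 1994). Let $H\ge1$, and take at most $e^H$ functions with $\|f\|\le2$ and $\mathbb E\|f(U)\|^2\le v^2$. Then
$$\mathbb E\max_f\|\mathbb G_nf\|\le C\big(v\sqrt H+H/\sqrt n\big).\tag{2}$$

Fix an even, strictly positive Schwartz probability density $g$ with spectrum in $\{|\xi|\le1/2\}$. To obtain one, square an even real Schwartz function with spectrum in $\{|\xi|\le1/4\}$, convolve with a Gaussian density and normalize.

### A.1 Nearby parameters share their first steps

Put $\bar\psi(t)=\psi(t)+\log(2t)$ for $t\ge1$. In the case of bounded support, put $\bar\psi(t)=t\log(2t)$ instead. For integers $j,l\ge0$, define
$$\Omega_{j,l}=2^{j+l/2},\qquad\delta_{j,l}=\exp\{-C_1\bar\psi(\Omega_{j,l})\}.$$

**Lemma 1.** *For a regular model and $C_1$ large enough, the following holds for all $\alpha_0\in\Theta$ and $j,l\ge0$. Outside a set of seeds of probability at most $C4^{-l}$, the path $(Z_0,\dots,Z_j)$ is the same for all $\alpha$ with $|\alpha-\alpha_0|\le\delta_{j,l}$.*

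**Proof.** Write $\Omega=\Omega_{j,l}$, $\delta=\delta_{j,l}$, $Q=P_{\alpha_0}$, $\nu=P_\alpha-Q$ and $R=4^{l/\kappa}$. Fix $N\ge d+4+8d/\kappa$.

*Step 1: band-limited functions.* We claim that every continuous $f\in L^2$ with spectrum in $\{|\xi|\le\Omega\}$ satisfies
$$|\nu f|\le C\Omega^{-N}\|f\|_2.\tag{3}$$
By Fourier inversion and Cauchy–Schwarz, it suffices to show $\int_{|\xi|\le\Omega}|\hat\nu|^2\le C\Omega^{-2N}$. In the general case, (1) bounds this integral by $Ce^{\psi(\Omega)}\delta^2$, so $C_1\ge N$ is enough.

In the case of bounded support, let $\pi$ be the Taylor polynomial of $\hat\nu$ at $0$ of degree $m-1$. Then $|\hat\nu-\pi|\le(C|\xi|/m)^m$. By (1), the $L^2$ norm of $\pi$ on the unit ball is at most $C\delta+(C/m)^m$. The supremum of a polynomial of this degree on $\{|\xi|\le\Omega\}$ is at most $(C\Omega)^m$ times that norm, as one sees by expanding in Legendre polynomials on a small cube. Hence
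$$\sup_{|\xi|\le\Omega}|\hat\nu|\le(C\Omega)^m\delta+(C\Omega/m)^m.$$
With $m=\lceil eC\Omega\rceil$ and $C_1$ large, this is at most $2e^{-\Omega}$, which proves (3).

*Step 2: the partition functions.* Let $f$ be one of the $f^u$. Let $\chi$ be a smooth cutoff, supported in the unit ball and equal to one near $0$. For $\lambda\ge1$, define $f^{[\lambda]}$ by its Fourier transform $\hat f(\xi)\chi(\xi/\lambda)$. The derivatives of $\hat f\,(1-\chi(\cdot/\lambda))$ up to order $d+1$ have $L^1$ norm $O(\lambda^{-N})$. Therefore
$$|f-f^{[\lambda]}|\le C\lambda^{-N}\omega,\qquad\omega:=g*(1+|\cdot|)^{-d-1}\asymp(1+|\cdot|)^{-d-1}.$$

For $i\le j$, take $\lambda=2^{-i}\Omega$. Both $f^{[\lambda]}_{i,z}$ and $\omega_{i,z}$ have bounded $L^2$ norm and spectrum in $\{|\xi|\le\Omega\}$. Since $P_\alpha+Q=2Q+\nu$, (3) gives
$$\sup_\alpha|\nu f_{i,z}|\le C\lambda^{-N}Q\omega_{i,z}+C\Omega^{-N}.$$
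Let $\Delta_i$ be the sum of the left side over all $f^u$ and all $z\in2^{-i}\mathbb Z^d$ with $|z|_\infty\le R+3$. As $\sum_z\omega_{i,z}\le C$,
$$\Delta_i\le C\lambda^{-N}+C(2^iR)^d\Omega^{-N}\le CR^d\,2^{-(N-d)(j-i+l/2)}.$$

*Step 3: the paths.* Run Algorithm 1 for $Q$. Except with probability $CR^{-\kappa}$, we have $|Z_0|_\infty\le R+1$, and then $|Z_i|_\infty\le R+3$ for all $i$. In that case, changing $Q$ to some $P_\alpha$ can alter $Z_0$ only if $U^0$ is within $\Delta_0$ of one of $CR^d$ fixed thresholds.

For the later thresholds $\theta(Q)=Qf^u_{i,z}/Qb_{i,z}\in[0,1]$, we have
$$Qb_{i,z}\,|\theta(P_\alpha)-\theta(Q)|\le|\nu f^u_{i,z}|+|\nu b_{i,z}|$$
whenever both are defined. Now $\mathbb P(Z_i=z)=Qb_{i,z}$, and $U^{i+1}$ is independent of $Z_i$. So the seeds for which some $\alpha$ first departs from the path at step $i+1$ lie in an event of probability at most $C\Delta_i$. The total probability is at most
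$$CR^{-\kappa}+CR^d\sum_{i\le j}\Delta_i\le C4^{-l}+CR^{2d}2^{-(N-d)l/2}\le C4^{-l}.\qquad\blacksquare$$

### A.2 A maximal inequality

The next lemma is a simple Hilbert-valued form of chaining with brackets (Ossiander, 1987).

**Lemma 2.** *Let $f_\alpha$, $\alpha\in A$, be $\mathcal H$-valued functions of the seed with $\|f_\alpha\|\le1$. Let $H_l\ge1$ be nondecreasing. Suppose that, for each $l\ge l_0$, $A$ is a union of at most $e^{H_l}$ sets, with a single set for $l=l_0$. Suppose that on each set, $\alpha\mapsto f_\alpha(U)$ is constant outside an event of probability at most $C_04^{-l}$. Then, for $\alpha_0\in A$,*
$$\mathbb E^*\sup_{\alpha\in A}\|\mathbb G_n(f_\alpha-f_{\alpha_0})\|\le C\sum_{l\ge l_0}2^{-l}\sqrt{H_l},$$
*where $C$ depends only on $C_0$.*

**Proof.** Let $L\ge l_0$ be the least integer with $H_{L+1}>4^{-L-1}n$. Choose a representative of each set, with $\alpha_0$ at level $l_0$. Let $\pi_l\alpha$ represent a level-$l$ set containing $\alpha$.

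For $l_0<l\le L$, there are at most $e^{2H_l}$ differences $f_{\pi_l\alpha}-f_{\pi_{l-1}\alpha}$. Each vanishes outside an event of probability $C4^{-l}$. Also $H_l/\sqrt n\le2^{-l}\sqrt{H_l}$. By (2), level $l$ contributes at most $C2^{-l}\sqrt{H_l}$.

With $E$ ranging over the exceptional events of level $L$,
$$\|\mathbb G_n(f_\alpha-f_{\pi_L\alpha})\|\le2\max_E|\mathbb G_n\mathbf 1_E|+4C_0\sqrt n\,4^{-L}.$$
The first term has expectation at most $C2^{-L}\sqrt{H_L}$. This follows from (2) if $L>l_0$, and from a variance bound if $L=l_0$. The second term is at most $C2^{-L-1}\sqrt{H_{L+1}}$ by the choice of $L$. $\blacksquare$

**Lemma 3.** *Let $t(\delta)=\inf\{t\ge1:C_1\bar\psi(2t)>\log(1/\delta)\}$. For a regular model simulated with $F^\circ$,*
$$\mathbb E^*\sup_{|\alpha-\alpha_0|\le\delta}\|\mathbb Z_n(\alpha)-\mathbb Z_n(\alpha_0)\|\le\frac C{\sqrt n}+C\sum_{l\ge0}2^{-l/2}\int_{t(\delta)}^{2^{l+2}n}\frac{\sqrt{\bar\psi(t)}}{t^2}\,dt,\tag{4}$$
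*where an integral over an empty interval is zero. Moreover,*
$$\lim_{\delta\to0}\mathbb E^*\sup_{|\alpha-\alpha_0|\le\delta}\|\phi(F^\circ(U;\alpha))-\phi(F^\circ(U;\alpha_0))\|^2=0.\tag{5}$$

**Proof.** Let $J=\lceil\log_2n\rceil$. Write $\phi(F^\circ)$ as the sum of $\phi(Z_0)$, the increments $\phi(Z_j)-\phi(Z_{j-1})$ for $1\le j\le J$, and a remainder. The remainder has norm $O(1/n)$ and contributes $O(n^{-1/2})$.

The $j$th term has norm at most $C2^{-j}$. Cover $\Theta$ by $(C/\delta_{j,l})^p$ balls of radius $\delta_{j,l}$. By Lemma 1, Lemma 2 applies to the rescaled term with $H_l=C\bar\psi(\Omega_{j,l})$. We take for $l_0$ the least $l\ge0$ with $\delta_{j,l+1}<\delta$. One set suffices at this level: either $\delta\le\delta_{j,l_0}$, or $l_0=0$ and the exceptional event may be the whole seed space.

Every pair $(j,l)$ that occurs has $\Omega_{j,l}\ge t(\delta)$, and it contributes at most
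$$C2^{-j-l}\sqrt{\bar\psi(\Omega_{j,l})}\le C2^{-l/2}\int_{\Omega_{j,l}}^{2\Omega_{j,l}}\frac{\sqrt{\bar\psi(t)}}{t^2}\,dt.$$
Summing gives (4). By Lemma 1, the expectation in (5) is at most $C4^{-j}$ when $\delta\le\delta_{j,j}$. $\blacksquare$

Taking $\delta=\operatorname{diam}\Theta$ in (4), and using $\mathbb E\|\mathbb Z_n(\alpha_0)\|\le1$, proves both upper bounds in Theorem 4.4.

### A.3 Proof of Theorem 3.1

We first show that (4) tends to zero for $\delta=M/\sqrt n$, with $M$ fixed. With bounded support, the integrand is integrable at infinity and $t(\delta)\to\infty$, which suffices.

Under (W), the inequality $\sqrt{\psi(T)}/(2T)\le\int_T^{2T}\sqrt{\psi(t)}\,t^{-2}dt$ gives $\bar\psi(t)\le Ct^2$. Hence $t(\delta)\ge c\sqrt{\log n}$ for large $n$. For fixed $l$, the range of integration eventually lies in $[\log\log n,e^n]$. This is a union of three intervals $[T,e^T]$, so the integral tends to zero. For all large $n$, the $l$th integral is also at most $C(1+l)$. Dominated convergence applies.

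In both cases, therefore,
$$\mathbb Z_n(\alpha_n)-\mathbb Z_n(\alpha_\star)=o_{\mathbb P}(1),\tag{6}$$
and the same holds for the odd and even subsamples.

Let $\bar x,\bar x^o,\bar x^e$ be the averages of the $x_i$ over all, odd and even indices, and similarly for $y$. For one model, with deterministic bounds on the remainders,
$$\begin{aligned}\hat D&=\|\bar x-\bar y\|^2+O(1/n),\qquad h_{i\cdot}=\langle x_i-y_i,\bar x-\bar y\rangle+O(1/n),\\ \hat D_q&=\|\bar x^o\|^2-2\langle\bar x^e,\bar y^e\rangle+\|\bar y^o\|^2+O(1/n).\end{aligned}\tag{7}$$
By (6), replacing $\alpha_\star$ by $\alpha_n$ shifts each average of the $y_i$ by $\mu_{\alpha_n}-\mu_{\alpha_\star}+o_{\mathbb P}(n^{-1/2})$. Both $\hat D$ and $\hat D_q$ therefore change by
$$-2\langle\mu_P-\mu_{\alpha_\star},\mu_{\alpha_n}-\mu_{\alpha_\star}\rangle+o_{\mathbb P}(n^{-1/2}).$$
This is $o_{\mathbb P}(n^{-1/2})$ by the first-order condition at $\alpha_\star$.

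By the triangle inequality, $\tilde\sigma$ and $\tilde\sigma_q$ change by at most $C\{n^{-1}\sum_i\|y_i(\alpha_n)-y_i(\alpha_\star)\|^2\}^{1/2}$. This is $o_{\mathbb P}(1)$ by (5). The law of large numbers at the known parameters then gives $\tilde\sigma\to\sigma$ and $\tilde\sigma_q\to\sigma_q$. For model comparison, apply these estimates to both models.

Suppose the null holds. If $\sigma>0$, then $\mathcal T_n=\sqrt n\hat D/\sigma+o_{\mathbb P}(1)$. In the other case of Assumption 3, $\bar x-\bar y=O_{\mathbb P}(n^{-1/2})$ for each model. By (7), both $\sqrt n\hat D$ and $\tilde\sigma$ are then $O_{\mathbb P}(n^{-1/2})=o_{\mathbb P}(\epsilon_n)$. Hence $\mathcal T_n=\sqrt n\hat D_q/\sigma_q+o_{\mathbb P}(1)$. In either case, the central limit theorem for $U$-statistics at the known parameters gives the limit $\mathcal N(0,1)$.

Under an alternative, $\hat D+\epsilon_n\hat D_q$ tends to its nonzero population value while the denominator stays bounded. $\blacksquare$

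In the situation of Remark 1, the law of $\mathcal T_n$ does not depend on the generating functions, so we may use $F^\circ$. Conditioning on $\alpha_n$, a variance bound and (5) give (6). The rest of the proof is unchanged.

## Appendix B. A Riesz product model and proofs of the lower bounds

### B.1 Construction of $\mathcal M^\dagger$

**Levels.** Put
$$m_j=16^j,\qquad\Psi_j=\min\{\psi(m_j),m_j^2\},\qquad a_j=\sqrt{\Psi_j}/m_j,\qquad\eta=1/(10r).$$
Call $j$ *active* if $j\ge j_0$ and $\Psi_j\ge\max(4\Psi_{j-1},m_j)$. The absolute constant $j_0$ is chosen in Lemma 4. By definition,
$$a_j\le a_j\mathbf 1\{j\text{ active}\}+a_{j-1}/8+4^{-j}\qquad(j\ge j_0).\tag{8}$$
Let $N_j=\lceil e^{\eta\Psi_j}\rceil$ for active $j$, and $N_j=1$ otherwise. Define $L_1=N_1$ and $L_j=2N_{j-1}N_jL_{j-1}$. Since $\Psi$ grows at least fourfold between active levels,
$$\prod_{i\le j}N_i\le2^je^{4\eta\Psi_j/3},\qquad N_jL_j\le8^je^{3\eta\Psi_j}.\tag{9}$$

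**Oscillations.** Let $[f]$ denote the constant term of a trigonometric polynomial $f$. The Fejér polynomial
$$\Lambda_m(t)=\Big(\frac{\sin(mt/2)}{m\sin(t/2)}\Big)^2$$
has degree $m-1$ and constant term $1/m$. Its $m$ translates by multiples of $2\pi/m$ sum to one, and $\Lambda_m\ge4/\pi^2$ on $[-\pi/m,\pi/m]$.

At level $j$, form products of these translates in the first three coordinates, with $m=m_j$. This gives $m_j^3$ functions $B_\iota\ge0$ with
$$\sum_\iota B_\iota=1,\qquad[B_\iota]=m_j^{-3},\qquad\sum_\iota B_\iota^2\ge c_1:=(2/\pi)^{12}.$$
For $\zeta\in[-1,1]^{m_j^3}$, set
$$S_\zeta=\sum_\iota\zeta_\iota B_\iota,\qquad\rho_{j,\zeta}(x)=\cos(3m_jx_1)S_\zeta(x).$$
At inactive levels set $\rho_j=0$. Given one vector $\zeta$ for each active level, let $\Pi_j=\prod_{i\le j}(1+\rho_i)$. This is a variant of the classical Riesz product (Zygmund, 1959).

We have $|\rho_j|\le1$. The frequencies of $\rho_j$ satisfy $2m_j<|\xi_1|<4m_j$, and those of $\Pi_{j-1}$ satisfy $|\xi_1|<m_j/2$. Consequently,
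$$0\le\Pi_j\le2^j,\qquad[\Pi_j]=1,\qquad\text{the frequencies of }\Pi_{j-1}\rho_j\text{ satisfy }|\xi_1|>3m_j/2.\tag{10}$$

**Lemma 4.** *If $j_0$ is large enough, one can choose $N_j$ sign vectors, called codewords, at each active level $j$ with the following property. For distinct level-$j$ codewords $\zeta,\zeta'$ and every product $\Pi_{j-1}$ formed from earlier codewords,*
$$[\Pi_{j-1}(S_\zeta-S_{\zeta'})^2]\ge c_1.$$

**Proof.** Proceed by induction on $j$, drawing the new signs independently and uniformly. For a fixed product and pair, the displayed quantity has expectation at least $2c_1$. Changing one sign changes it by at most $8p_\iota$, where $p_\iota=[\Pi_{j-1}B_\iota]$.

We have $\sum p_\iota=1$ and $p_\iota\le2^jm_j^{-3}$. McDiarmid's inequality thus bounds the failure probability by $\exp(-c_1^28^jm_j^2/64)$. By (9), there are at most $4^je^{m_j^2}$ choices of product and pair. The union bound is less than one for $j\ge j_0$. $\blacksquare$

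**Parametrization.** For active $j$, let $\zeta_j(\cdot)$ be a smooth 1-periodic path in $[-1,1]^{m_j^3}$ that equals codeword number $\ell$ on $[\ell/N_j,(\ell+1/2)/N_j]$, for $0\le\ell<N_j$. Join successive codewords with a fixed smooth step function, rescaled. The $u$th derivative is then at most $C_uN_j^u$ in sup norm.

Use $\zeta_j(L_j\alpha)$ at level $j$, and put $g_\alpha(x)=g(x_1-\alpha,x_2,\dots,x_d)$. Every trigonometric polynomial with integer frequencies satisfies $\int g_\alpha f=[f]$. So $\frac12g_\alpha(1+\Pi_J)$ is a probability density. By (10), its characteristic function is eventually independent of $J$ on each compact set. By Lévy's theorem, these laws have a weak limit, which we call $P_\alpha$. The same observation shows that $\alpha\mapsto P_\alpha$ is weakly continuous.

**Proof of Proposition 4.1, items 1 and 2.** On the unit ball, $\hat P_\alpha(\xi)=e^{i\alpha\xi_1}\hat g(\xi)$. So $P_\alpha$ has the same moments as $g_\alpha$, and (1) gives $\|\mu_\alpha-\mu_{\alpha'}\|\ge c|\alpha-\alpha'|$. Full support follows from $P_\alpha\ge\frac12g_\alpha\,dx$.

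The embedding $\mu_\alpha$ is that of $g_\alpha$, which is smooth in $\alpha$, plus half the sum of the embeddings of $g_\alpha\Pi_{j-1}\rho_j$ over active $j$. The latter function has spectrum in $\{|\xi|\ge m_j\}$. By Leibniz's rule, its $\alpha$-derivatives up to order $r$ have $L^2$ norm at most $Cj^r2^j(N_jL_j)^r$. By (1), Plancherel's theorem and (9), its embedding has $C^r$ norm at most
$$Cj^r2^j8^{jr}e^{(3r\eta-1/2)\Psi_j}=Cj^r2^j8^{jr}e^{-\Psi_j/5}.$$
These bounds are summable because $\Psi_j\ge16^j$ at active levels. $\blacksquare$

**Grids.** For a finite set $\mathcal J$ of active levels, put
$$A(\mathcal J)=\Big\{\sum_{j\in\mathcal J}\frac{\ell_j}{N_jL_j}:\ \ell_j\in\{0,\dots,N_j-1\}\Big\},$$
and set $\ell_j=0$ for $j\notin\mathcal J$. Downward induction gives $\sum_{i\ge j}\ell_i/(N_iL_i)<1/L_j$. Also, $N_iL_i$ divides $L_j$ for $i<j$. Hence, modulo one, $L_j\alpha$ lies in $[\ell_j/N_j,(\ell_j+1/2)/N_j]$. The grid point $\alpha$ therefore uses codeword $\ell_j$ at every active level $j$.

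**Lemma 5.** *There is $c_2\in(0,1)$ with the following property. If the digits of two grid points $\alpha,\alpha'$ first differ at level $j$, then every coupling of $Y\sim P_\alpha$ and $Y'\sim P_{\alpha'}$ satisfies*
$$\mathbb P(|Y-Y'|\ge c_2/m_j)\ge c_2.$$

**Proof.** The two points share $\Pi_{j-1}$. Let $\zeta,\zeta'$ be their level-$j$ codewords and put $f=\rho_{j,\zeta}-\rho_{j,\zeta'}$. By (10), later levels do not affect the integral of $f$. Thus
$$(P_\alpha-P_{\alpha'})f=\tfrac12[\Pi_{j-1}f^2]=\tfrac14[\Pi_{j-1}(S_\zeta-S_{\zeta'})^2]\ge c_1/4.$$
The second equality holds because $\Pi_{j-1}(S_\zeta-S_{\zeta'})^2$ has degree less than $6m_j$ in $x_1$.

We have $|f|\le2$, and $f$ is $Cm_j$-Lipschitz by Bernstein's inequality for trigonometric polynomials. Hence $c_1/4\le Cc_2+4\,\mathbb P(|Y-Y'|\ge c_2/m_j)$. Take $c_2$ small. $\blacksquare$

### B.2 Construction of the DGPs

To first order, the test sees the simulation error through the single function $\mu_P-\mu_0$. We need enough such functions to detect any displacement, all arising from DGPs with pseudo-true value $0$.

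Let $\dot\mu\ne0$ be the derivative of $\mu_\alpha$ at $0$. Choose a closed ball $B$ with $\sup_\alpha P_\alpha(B^c)\le c_2/2$.

**Lemma 6.** *There are laws $Q_1,\dots,Q_K$ such that each $w_u=\mu_{Q_u}-\mu_0$ is orthogonal to $\dot\mu$, and*
$$\max_{u\le K}|w_u(x)-w_u(y)|\ge c\min(|x-y|,1)\qquad(x\in B,\ y\in\mathbb R^d).$$

**Proof.** Let $W$ be the set of all $\mu_Q-\mu_0$ orthogonal to $\dot\mu$, where $Q$ is a probability law. We first show that $W^\perp\subset\mathbb R\dot\mu$.

Elements of $\mathcal H$ are continuous and vanish at infinity. As $P_0$ has full support, $v=\dot\mu-P_0\dot\mu$ takes both signs. Let $f\perp W$ and $f_0=f-P_0f$. Then $Qv=0$ implies $Qf_0=0$. Point masses show that $f_0=0$ wherever $v=0$. Two-point laws show that $f_0(x)/v(x)=f_0(y)/v(y)$ whenever $v(x)>0>v(y)$. So $f_0=\lambda v$ for some $\lambda$. Then $f-\lambda\dot\mu$ is a constant in $\mathcal H$, hence zero.

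Next, let $\mathcal K$ be the weak closure of the bounded set
$$\Big\{\frac{\phi(x)-\phi(y)}{\min(|x-y|,1)}:x\in B,\ y\neq x\Big\}.$$
It is weakly compact. Its elements are such quotients, derivatives of $\phi$ in unit directions, or vectors $\phi(x)$, which arise when $y\to\infty$.

Under the isometry (1), every element of $\mathcal K$ corresponds to a nonzero entire function of $\xi$. In contrast, $\dot\mu$ corresponds to a function that vanishes on $1/2<|\xi|<1$. So $\mathcal K$ does not meet $\mathbb R\dot\mu$. The weakly open sets $\{f:|\langle f,w\rangle|>1/i\}$, for $w\in W$ and $i\ge1$, therefore cover $\mathcal K$. A finite subcover proves the lemma. $\blacksquare$

For $\vartheta\in[0,\tau]^K$ with $\tau\le1/(2K)$, define
$$P^\vartheta=P_0+\sum_u\vartheta_u(Q_u-P_0),\qquad w^\vartheta=\mu_{P^\vartheta}-\mu_0=\sum_u\vartheta_uw_u.$$
Then
$$\mathrm{MMD}^2(P_\alpha,P^\vartheta)-\mathrm{MMD}^2(P_0,P^\vartheta)=\|\mu_\alpha-\mu_0\|^2-2\langle w^\vartheta,\mu_\alpha-\mu_0-\alpha\dot\mu\rangle\ge(c-C\tau)\alpha^2.$$
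Taking $\tau$ small completes the proof of Proposition 4.1.

### B.3 A lower bound for every generating function

Fix any generating function and write $F_\alpha=F(\cdot;\alpha)$. No constant below depends on $F$. Let $\mathbb W$ be the isonormal Gaussian process on the $L^2$ space of the seed. Define
$$\mathcal G_{\mathcal J}(w)=\mathbb E\max_{\alpha\in A(\mathcal J)}\mathbb W(w\circ F_\alpha).$$
This is a seminorm in $w$, and it increases with $\mathcal J$.

**Lemma 7.** *We have $\max_{u\le K}\mathcal G_{\mathcal J}(w_u)\ge c\sum_{j\in\mathcal J}a_j$.*

**Proof.** We use the classical comparison with a Gaussian process on a tree (see Ledoux and Talagrand, 1991). Put $V_\alpha=\sum_u\mathbb W_u(w_u\circ F_\alpha)$, where the $\mathbb W_u$ are independent copies of $\mathbb W$. If $\alpha,\alpha'$ first differ at level $j$, Lemmas 5 and 6 give $\mathbb E(V_\alpha-V_{\alpha'})^2\ge cm_j^{-2}$.

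Let $V'_\alpha=\sum_{j\in\mathcal J}m_j^{-1}\gamma_{j,(\ell_i)_{i\le j}}$, with independent standard normal variables $\gamma$. For the same pair, $\mathbb E(V'_\alpha-V'_{\alpha'})^2\le3m_j^{-2}$. The Sudakov–Fernique inequality states that, among centered Gaussian vectors, larger increment variances give a larger expected maximum. Hence
$$\sum_u\mathcal G_{\mathcal J}(w_u)\ge\mathbb E\max V_\alpha\ge c\,\mathbb E\max V'_\alpha\ge c\sum_{j\in\mathcal J}m_j^{-1}\sqrt{\log N_j}.$$
The last step chooses the best digit at each level in turn. Finally, $\log N_j\ge\eta\Psi_j$. $\blacksquare$

Set $I_n=\lceil\log\log n\rceil$ and $J_n=\lfloor(\log n)/50\rfloor$. Let $\mathcal J_n$ be the set of active levels in $[I_n,J_n]$, and define
$$A_n=A(\mathcal J_n),\qquad\Gamma_n=\sum_{j\in\mathcal J_n}a_j,\qquad M_n(w)=\max_{\alpha\in A_n}\langle w,\mathbb Z_n(\alpha)\rangle.$$
For large $n$ and $j\in\mathcal J_n$, we have $L_j\ge N_j\ge e^{\eta m_j}\ge n$. Together with (9), this gives
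$$0\in A_n\subset[0,1/n],\qquad\log|A_n|\le n^{1/8}.\tag{11}$$

**Lemma 8.** *For fixed $w\in\mathcal H$, uniformly over generating functions,*
$$\mathbb EM_n(w)=\mathcal G_{\mathcal J_n}(w)+o(1),\qquad\operatorname{Var}M_n(w)\le C.$$

**Proof.** Changing one seed changes $M_n(w)$ by at most $2\|w\|/\sqrt n$. The Efron–Stein inequality gives the variance bound.

For the mean, we use Lindeberg's method with a smoothed maximum, as in Chatterjee (2005). The function $\beta^{-1}\log\sum_\alpha e^{\beta z_\alpha}$ differs from $\max_\alpha z_\alpha$ by at most $\beta^{-1}\log|A_n|$. Its third derivative in a direction $v$ is at most $8\beta^2|v|_\infty^3$ in absolute value.

Replace the bounded vectors $(w(F_\alpha(U_i))-P_\alpha w)_{\alpha\in A_n}$, one at a time, by centered Gaussian vectors with the same covariance. For these Gaussian vectors, the third moment of the sup norm is $O(n^{3/16})$ by (11). The total error is at most
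$$Cn^{1/8}/\beta+C\beta^2n^{3/16-1/2},$$
which tends to zero for $\beta=n^{1/7}$.

The resulting Gaussian vector is distributed as $\mathbb W(w\circ F_\alpha)-(P_\alpha w)\mathbb W(1)$. Since $P_\alpha w=P_0w+O(1/n)$ on $A_n$, its expected maximum is $\mathcal G_{\mathcal J_n}(w)+O(1/n)$. $\blacksquare$

**Lemma 9.** *If (W) fails, then $\limsup_n\Gamma_n>0$.*

**Proof.** Suppose that $\Gamma_n\to0$. Every large $j$ lies in some interval $[I_n,J_n]$, so $a_j\mathbf 1\{j\text{ active}\}\to0$. By (8), $a_j\to0$, and so $\Psi_j=\psi(m_j)$ for large $j$. Summing (8) then gives $\sum_{j=I_n}^{J_n}a_j\to0$. Moreover,
$$\int_{m_{j-1}}^{m_j}\frac{\sqrt{\psi(t)}}{t^2}\,dt\le\frac{16\sqrt{\psi(m_j)}}{m_j}.\tag{12}$$
For large $n$, $m_{I_n}\le(\log n)^3$ and $m_{J_n}\ge n^{1/20}$. So the integral over $[(\log n)^3,n^{1/20}]$ tends to zero. Hence the integral over $[T,\exp(T^{1/4})]$ tends to zero as $T\to\infty$. For large $T$, two consecutive intervals of this form cover $[T,e^T]$. Thus (W) holds. $\blacksquare$

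### B.4 Proof of Theorem 4.2

Let $P=P^\vartheta$ and suppose that $w=w^\vartheta\ne0$. Then $\varsigma^2:=\operatorname{Var}_{P_0}w>0$, and $\sigma^2=8\varsigma^2$. Let $Y'_i\sim P_0$ be the sample simulated for $\mathcal M_2$, and put
$$G_n=n^{-1/2}\sum_i\{w(Y'_i)-P_0w\}.$$
This variable is independent of $\mathbb Z_n$ and converges in law to $\mathcal N(0,\varsigma^2)$.

By (2) and (11), $\max_{A_n}\|\mathbb Z_n\|=O_{\mathbb P}(n^{1/16})$. Expand (7) for both models. The terms linear in the data cancel in $\hat D=\hat D^{(1)}-\hat D^{(2)}$, leaving
$$\sqrt n\min_{\alpha\in A_n}\hat D(\alpha)=2\{G_n-M_n(w)\}+o_{\mathbb P}(1).\tag{13}$$

Now let $\alpha_n$ be permutation invariant, as $\alpha_n^\dagger$ is. Given the unordered collection of pairs $(X_i,U_i)$, the odd indices select a uniformly random half of it. The odd and even averages at $\alpha_n$ therefore differ from the full averages by $O_{\mathbb P}(n^{-1/2})$. The same holds for $\mathcal M_2$. By (7), $\hat D_q=\hat D+O_{\mathbb P}(n^{-1/2})$, so the numerator of $\mathcal T_n$ is
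$$(1+\epsilon_n)\sqrt n\,\hat D(\alpha_n)+o_{\mathbb P}(1).\tag{14}$$

*Item 1.* By Lemmas 7–9, there are an index $u$ and a subsequence along which $\mathbb EM_n(w_u)\ge c>0$. Take $\vartheta_u=\tau$ and all other coordinates zero. Then $w=\tau w_u\neq0$, and Assumption 3 holds for $\alpha_n^\dagger$.

By (7), uniformly over $i$ and $\alpha\in A_n$,
$$h^{(1)}_{i\cdot}-h^{(2)}_{i\cdot}-\hat D=w(Y_i')-w(F_\alpha(U_i))+o_{\mathbb P}(1).$$
Hoeffding's inequality, (11) and the weak continuity of $P_\alpha$ give $\tilde\sigma^2\to8\varsigma^2$ in probability at $\alpha_n^\dagger$. Also, $\tilde\sigma_q$ is bounded. By (13) and (14),
$$\mathcal T_n=(1+o_{\mathbb P}(1))\,\frac{G_n-M_n(w)}{\sqrt2\,\varsigma}+o_{\mathbb P}(1).$$

If $\mathbb EM_n(w)\to\infty$ along a further subsequence, the variance bound gives $\mathcal T_n\to-\infty$ along it, and we are done.

Otherwise, the vector $(G_n,M_n(w),\langle w,\mathbb Z_n(0)\rangle)$ is bounded in $L^2$ along the subsequence. Extract a limit in law $(G,M,M^0)$. Here $G$ and $M^0$ are $\mathcal N(0,\varsigma^2)$, and $G$ is independent of $(M,M^0)$. We have $M\ge M^0$ because $0\in A_n$, and $\mathbb EM>0$ by uniform integrability. So $M>M^0$ with positive probability, and along the subsequence
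$$\mathbb P(\mathcal T_n\le z)\to\mathbb E\,\Phi(\sqrt2z+M/\varsigma)>\mathbb E\,\Phi(\sqrt2z+M^0/\varsigma)=\Phi(z).$$

*Item 2.* For a Gaussian kernel, all large levels are active and $a_j$ is a positive constant. Let $\mathcal J^i=\{2^i+1,\dots,2^{i+1}\}$. For large $i$, Lemma 7 gives an index $u$ with $\mathcal G_{\mathcal J^i}(w_u)\ge c2^i$.

Consider the set of $\vartheta$ with $\mathcal G_{\mathcal J^i}(w^\vartheta)\le i$. By the triangle inequality for this seminorm, each line parallel to the $u$th axis meets it in a set of diameter at most $Ci2^{-i}$. Its Lebesgue measure is therefore at most $Ci2^{-i}$. By the Borel–Cantelli lemma, $\mathcal G_{\mathcal J^i}(w^\vartheta)\to\infty$ for almost every $\vartheta$. In particular, $w^\vartheta\ne0$ for these $\vartheta$.

For large $n$, $\mathcal J_n$ contains $\mathcal J^i$, where $i$ is the largest integer with $2^{i+1}\le J_n$. By Lemma 8, $M_n(w^\vartheta)\to\infty$ in probability. By (13), (14) and the condition on $\alpha_n$, the numerator of $\mathcal T_n$ tends to $-\infty$. The denominator is at most $C(1+\epsilon_n)$. $\blacksquare$

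### B.5 Proof of the lower bounds in Theorem 4.4

For a Gaussian kernel, $\Gamma_n\asymp\log n$. Lemmas 7 and 8 give, for large $n$ and uniformly in $F$,
$$\mathcal E_n(\mathcal M^\dagger,F)\ge c\max_u\mathbb EM_n(w_u)\ge c\log n.$$

Now suppose that the full integral diverges. By (12), $\sum_ja_j=\infty$. By (8), the sum over active levels also diverges. Given $\delta>0$, we can therefore choose a finite set $\mathcal J$ of active levels with $A(\mathcal J)\subset[0,\delta]$ and $\sum_{\mathcal J}a_j$ arbitrarily large. Apply the replacement argument of Lemma 8 to this fixed grid. The term $(P_\alpha w)\mathbb W(1)$ now costs at most a constant. With Lemma 7, we obtain
$$\liminf_n\ \inf_F\ \mathbb E\max_{\alpha\in A(\mathcal J)}\|\mathbb Z_n(\alpha)\|\ge c\sum_{j\in\mathcal J}a_j-C.$$
The right side is arbitrarily large. $\blacksquare$
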